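\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof}\,\,}{$\hfill\blacksquare$\\}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{A Low-Noise Least Squares Barrier for FIR Identification from Binary Data Without Feedback to the Input Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately an FIR system can be identified when its input and output are measured by separate quantizers which can compute and store, but send only one bit per sample. The inputs are i.i.d.\ with finite variance and differential entropy. The noise is i.i.d.\ with scale $\sigma$, and has a density with finite Fisher information which meets mild support and tail conditions. We show that if the input quantizer does not know $\sigma$ and receives no feedback, then no scheme improves on unquantized least squares by a fixed factor, except on a set of noise levels $\sigma\le1$ of finite measure $d\sigma/\sigma$. This holds at every finite bit rate, even if the estimator sees the exact outputs and knows the noise distribution. At most small noise levels the Cram\'er--Rao bound is therefore missed by a factor approaching at least two for Laplace noise, and by an unbounded factor for Cauchy noise. The bound is sharp: for nonzero systems, inputs with all moments and noise of finite variance, a single one-bit scheme which knows neither distribution attains least squares accuracy as $\sigma\to0$. Finally, for non-Gaussian noise, such inputs, a nonzero leading coefficient and an estimator which knows the distributions, a total of $\log_2L+O(1)$ feedback bits is necessary and sufficient to beat least squares by a fixed factor over $L$ octaves of small noise levels.
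\end{abstract}

\section{Introduction}
In networked monitoring, the input and the output of a plant are often measured at different places, by sensors which have far more computing power than bandwidth. Each sensor can process its own measurements at will, but can report only about one bit per sample. In this paper we ask how much accuracy is necessarily lost when an FIR system is identified from such reports.

Identification from quantized outputs is treated at length in \cite{Wang_book}. Binary observations of both signals were considered for gain systems in \cite{YouWeyerNair,LianLuo}, and for FIR systems by Leong, Weyer and Nair \cite{LWN}. For quantizers which can compute, \cite{LWN} gives strongly consistent schemes for general input and noise distributions, and leaves their convergence rates open. Two features of these schemes motivate our work. They rest on conditional means, which are linear in the outputs. Moreover, information travels in one direction only: the input bits are relayed to the output quantizer, but nothing about the output reaches the input quantizer.

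For Gaussian signals, the asymptotic variance of an estimator based on binary inputs and outputs was derived in \cite{Pouliquen}. A lower bound for scalar regression with a particular dithered quantizer is given in \cite{HillSlawski}. When one quantizer sees both signals and the noise is Gaussian, the unquantized Cram\'er--Rao bound can be reached with one bit per sample \cite{LiuKe}. With unquantized data it can be reached without knowing the noise distribution \cite{Bickel,LiuMu}, and for non-Gaussian noise it is smaller than the least squares error. One might hope to combine these results, by replacing the conditional means of \cite{LWN} with suitable nonlinear statistics. We show that at most small noise levels no such replacement can beat least squares.

Estimation from separately encoded correlated data goes back to \cite{ZhangBerger}; see \cite{HanAmari} for a survey, and \cite{HadarShayevitz,HLPS} for achievable errors and lower bounds in the estimation of correlations. The closest phenomenon known to us is in \cite{CaiWei}, where adapting to an unknown variance in distributed Gaussian mean estimation costs extra communication unless the protocol is interactive. Source coding for side information of uncertain quality was studied in \cite{HeegardBerger}. These works do not compare the attainable error with that of least squares. The main contributions of the paper are:
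\begin{itemize}
\item We prove that without feedback to the input quantizer, the Fisher information can exceed the least squares level by a fixed amount only on a set of noise levels of logarithmic measure $O(1+R)$, where $R$ is the input bit rate. The bound is uniform in the number of samples, and holds for continuous inputs and noise of finite Fisher information (Assumptions 1, 2 and 4).
\item For noise of finite variance, and under a moment condition on the input, we give a one-bit scheme without such feedback which attains least squares accuracy in the low-noise limit for nonzero systems. In this limit, no finite bit rate does better than one bit.
\item For non-Gaussian noise, known distributions and a nonzero leading coefficient, we find, up to an additive constant, how many feedback bits are needed to break the barrier over a given range of small noise levels.
\end{itemize}

The paper is organized as follows. Section \ref{sec_nofb} treats input quantizers without feedback, with the lower bound in Section \ref{sec_lower} and the matching scheme in Section \ref{sec_scheme}. Section \ref{sec_fb} treats feedback. The longer proofs are in the Appendix.

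\section{Input Quantizers Without Feedback}
\label{sec_nofb}
\subsection{Data Generating System and Model}
For $t=1,\dots,T$, let
$$y_t=b_1u_{t-1}+\dots+b_Nu_{t-N}+\sigma w_t=b^\top\varphi_t+\sigma w_t,$$
where $\varphi_t=(u_{t-1},\dots,u_{t-N})^\top$ and $\sigma>0$ is the noise level. Write $\Gamma=\E[\varphi_t\varphi_t^\top]$, $V=\Var[w_t]\in(0,\infty]$ and $1/\infty=0$. All parties may share a random seed which is independent of the data. We assume the following.
\\ \emph{Assumption 1}: The inputs are i.i.d.\ with finite variance, and have a density with finite differential entropy.
\\ \emph{Assumption 2}: The $w_t$ are i.i.d.\ and independent of the inputs. Their density $f$ is absolutely continuous, positive on an open interval (possibly $\mathbb{R}$) and zero elsewhere, with $I_f=\int (f')^2/f<\infty$. Also $\E|w_t|^p<\infty$ for some $p>0$, and $\E w_t=0$ if $V<\infty$.
\\ \emph{Assumption 3}: $N$ is known, and $b$ lies in a known closed ball $\mathcal{B}$ of positive radius.
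\\ \emph{Assumption 4}: The bits sent by the input quantizer up to time $T$ form a message $M$ with at most $2^{RT}$ values. It is a function of the inputs and the seed, and this function does not vary with $b$ or $\sigma$.

Algorithms 1, 3 and 4 of \cite{LWN} satisfy Assumption 4 with $R=1$. The assumption allows unlimited computation and delay, and a design tailored to $f$, the input distribution and $\mathcal{B}$.

In the lower bounds, the estimate $\hat b_T$ may depend on $M$, the seed, the \emph{exact} outputs $y=(y_1,\dots,y_T)$, $\sigma$ and both distributions. This covers every output quantizer, and every exchange between it and the estimator. In our schemes each quantizer sends at most one bit per time slot, and the estimator relays the input bits to the output quantizer as in \cite{LWN}.

A scheme specifies quantizers and an estimator for each $T$. We measure its accuracy by
$$\rho(\sigma)\triangleq\limsup_{T\to\infty}\ \sup_{b\in\mathcal{B}}\frac{T\,\E\|\hat b_T-b\|^2}{\sigma^2\tr\Gamma^{-1}}.$$
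On this scale, the asymptotic covariance of unquantized least squares corresponds to $V$, and the unquantized Cram\'er--Rao bound to $1/I_f$. One has $1/I_f\le V$, with equality only for Gaussian noise. The \emph{logarithmic measure} of a set of noise levels is its measure under $d\sigma/\sigma$. Thus an octave has measure $\ln2$, and every interval $(0,\sigma_1]$ has infinite measure.

\subsection{Lower Bound for Unknown Noise Level}
\label{sec_lower}
Let $\psi=-f'/f$. The score of the unquantized data is $s=\sigma^{-1}\sum_t\varphi_t\psi(w_t)$. The Fisher information $J_T(b,\sigma)$ available to the estimator is the covariance matrix of $\E[s\mid y,M,\text{seed}]$. Let $\lambda_T(b,\sigma)$ be the least $\lambda$ such that
$$J_T(b,\sigma)\preceq\lambda\,T\,\Gamma/\sigma^2 .$$
Then $\lambda_T\le I_f$, and the least squares level is $1/V$.

We begin with the idea. Split $\psi$ into its linear part $w/V$ and a remainder. If both quantizers know a coarse version $U_t$ of $\varphi_t$, then
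\begin{equation}
\label{split}
\sigma\sum_tU_tw_t=\sum_tU_ty_t-\Big(\sum_tU_t\varphi_t^\top\Big)b,
\end{equation}
and each sum on the right is known to one of them. The linear part can thus be conveyed with $O(\log T)$ further bits. The remainder does not split in this way. To use it one needs the individual $w_t$, and hence the digits of the input at scale $\sigma$. A message of finite rate can describe only a limited number of scales.

Counting bits does not suffice for a proof, since (\ref{split}) shows that $o(T)$ bits can carry a fixed fraction of the Fisher information. Instead we expand the remainder in functions for which an exact cancellation is available. Call $e$ a \emph{second difference} if
\begin{equation}
\label{second}
e(w)=\frac{\beta(w-a)-2\beta(w)+\beta(w+a)}{f(w)},
\end{equation}
where $a>0$, $\beta$ is a smooth probability density of compact support, and all three translates are supported in $\{f>0\}$.

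\begin{lemma}
\label{lem_dense}
The closed span of the second differences in $L^2(f)$ is the orthogonal complement of the affine functions which belong to $L^2(f)$.
\end{lemma}
\begin{proof}
Such affine functions are orthogonal to (\ref{second}). Conversely, let $k\in L^2(f)$ be orthogonal to every second difference. It is locally integrable on $\{f>0\}$. Dividing by $a^2$ and letting $a\to0$ gives $\int k\beta''=0$ for every smooth density $\beta$ with compact support in this interval. By linearity the same holds for every test function, so $k$ is affine.
\end{proof}

For $b\ne0$, let $b_*$ be its first nonzero entry, and put
$$\Lambda(b,R)\triangleq1+R+\ln(1+\|b\|)+\big|\ln|b_*|\big| .$$

\begin{lemma}
\label{lem_main}
Under Assumptions 1 and 2, for every second difference $e$ and $\epsilon>0$ there is a constant $C$, independent of $T$, $R$ and $b\neq0$, with the following property. Let $M$ be any function of the inputs with at most $2^{RT}$ values, and let $v_1,\dots,v_T\in[-1,1]$ be functions of $M$. Then the set of $\sigma\in(0,1]$ for which
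$$\E\bigg[\Big(\E\Big[\sum_tv_te(w_t)\,\Big|\,y,M\Big]\Big)^2\bigg]>\epsilon T$$
has logarithmic measure at most $C\Lambda(b,R)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

The two lemmas give our main result.

\begin{theorem}
\label{thm_info}
Under Assumptions 1, 2 and 4, for every $\eta>0$ there is a constant $C$, depending only on $\eta$, $N$, $f$ and the input distribution, such that
$$\int_0^1\Big(\lambda_T(b,\sigma)-\frac1V-\eta\Big)_+\frac{d\sigma}{\sigma}\le C\Lambda(b,R)$$
for all $T$, all $b\ne0$ and every input quantizer.
\end{theorem}
\begin{proof}
See Appendix \ref{app_info}.
\end{proof}

\begin{theorem}
\label{thm_risk}
Under Assumptions 1--4, let $0<\gamma<V$. For every scheme, $\{\sigma\in(0,1]:\rho(\sigma)\le\gamma\}$ is contained in a set of logarithmic measure at most $C'(1+R)$, where $C'$ depends only on $\gamma$, $N$, $\mathcal{B}$, $f$ and the input distribution. In particular,
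$$\limsup_{\sigma\to0}\rho(\sigma)\ge V .$$
\end{theorem}
\begin{proof}
See Appendix \ref{app_risk}.
\end{proof}

\begin{remark}
Some continuity of the input is needed, since a two-valued input can be transmitted exactly with $R=1$.
\end{remark}

\subsection{Identification Scheme for Unknown Distributions}
\label{sec_scheme}
To show that the constant $V$ cannot be raised, we add:
\\ \emph{Assumption 5}: The input has moments of all orders, and $0\notin\mathcal{B}$.

Identity (\ref{split}) suggests an instrumental variable estimator with instrument $U_t$. (Instrumental variables for quantized data appear in \cite{SuzukiSugie}.) Its error approaches that of least squares as $U_t$ approaches $\varphi_t$. A fine instrument seems to require many bits. At low noise, however, the output quantizer can guess most of its entries by filtering $y$, and a short hash corrects the rest, as in Slepian--Wolf coding \cite{SlepianWolf}. The input quantizer does not know which resolution will be decodable, so it sends hashes for all of them at summable rates.

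Let $Q_j$ round to the nearest point of $2^{-j}\mathbb{Z}\cap[-2^j,2^j]$, let $U_t^j=Q_j(\varphi_t)$ entrywise, and let $r_j=2^{-j-3}$. Choose $\delta_j>0$ so that, for all $\ell$, a Hamming ball of radius $\delta_j\ell$ among words of length $\ell$ over the range of $Q_j$ has at most $2^{r_j\ell/2}$ elements. Enumerate as $G_1,G_2,\dots$ the maps
$$(Gy)_t=g+\sum_{|i|\le k}g_iy_{t+i}$$
with finite $k$ and rational coefficients. A \emph{hash} is a uniformly random function drawn from the seed. The scheme is stated as Algorithm 1.

\begin{table*}[t]
\fbox{\parbox{0.98\textwidth}{
\textbf{Algorithm 1}
\begin{itemize}
\item Set $\ell=\lceil\sqrt T\rceil$ and $J=\lceil\ln\ln T\rceil$. Divide time into blocks of length $\ell$, and use the data of all but the last three complete blocks. Sums run over the $T_1=T-O(\ell)$ times $t$ for which $y_t$ and $\varphi_t$ belong to these data.
\item At the input quantizer:
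\begin{enumerate}
\item For each block and each $j\le J$, send during the next block a hash of $\lceil2r_j\ell\rceil$ bits of the word $(Q_j(u_t))_{t\in\text{block}}$.
\item At the end, send $A_j=T_1^{-1}\sum_tU_t^j\varphi_t^\top$ for all $j\le J$.
\end{enumerate}
\item At the output quantizer:
\begin{enumerate}
\item For each block and each $j\le J$, list all words within Hamming distance $\delta_j\ell$ of $(Q_j((G_iy)_t))_{t\in\text{block}}$ for some $i\le J$. Outputs outside the block are treated as zero.
\item Let $\hat\jmath$ be the largest $j$ such that, in every block, exactly one listed word has the received hash. Using these words, send $\hat\jmath$ and $c_{\hat\jmath}=T_1^{-1}\sum_tU_t^{\hat\jmath}y_t$.
\end{enumerate}
\item At the estimator: return the projection of $A_{\hat\jmath}^{-1}c_{\hat\jmath}$ onto $\mathcal{B}$, or the centre of $\mathcal{B}$ if this is undefined.
\item Real numbers are clipped to $[-T^2,T^2]$ and sent with precision $T^{-2}$.
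\end{itemize}}}
\end{table*}

The hashes take at most $\ell/4+J$ bits per block, and the real numbers take $O(J\log T)$ bits in total. For large $T$, half of the time slots are therefore enough.

\begin{theorem}
\label{thm_alg1}
Let Assumptions 1, 3 and 5 hold, and let the $w_t$ be i.i.d., independent of the inputs, with zero mean and variance $V<\infty$. Then Algorithm 1, which uses neither $\sigma$ nor the distributions, satisfies
$$\limsup_{\sigma\to0}\rho(\sigma)\le V .$$
\end{theorem}
\begin{proof}
See Appendix \ref{app_alg1}.
\end{proof}

Hence, under Assumptions 1--5 and for every finite $R\ge1$,
\begin{equation}
\label{exact}
\min_{\text{schemes}}\ \limsup_{\sigma\to0}\rho(\sigma)=V .
\end{equation}

\subsection{Examples}
By (\ref{exact}), the best low-noise error exceeds the unquantized Cram\'er--Rao bound by exactly the factor $VI_f$. This factor is $1$ for Gaussian noise, $\pi^2/9$ for logistic noise and $2$ for Laplace noise. For Student noise with $\nu>2$ degrees of freedom it is
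$$\frac{\nu(\nu+1)}{(\nu-2)(\nu+3)},$$
which is unbounded as $\nu\downarrow2$. For Cauchy noise $1/I_f=2$, whereas $\rho$ is unbounded near $\sigma=0$ for every scheme without feedback. The uniform noise simulated in \cite{LWN} is covered by Theorem \ref{thm_alg1}, but not by the lower bound, since it violates Assumption 2.

\section{Input Quantizers With Feedback}
\label{sec_fb}
We now show that the barrier is caused by the input quantizer's ignorance of $\sigma$. In this section we assume:
\\ \emph{Assumption 6}: The noise is not Gaussian, and $b_1\neq0$ throughout $\mathcal{B}$. The estimator and the output quantizer know $\sigma$, $f$ and the input distribution.

Recall that this knowledge was already granted in the lower bound.

\subsection{Identification Scheme for Known Noise Level}
Suppose the input quantizer is told that $\sigma\in[\sigma_0/2,\sigma_0]$. Given the outputs, a bounded number of bits per sample then determines the inputs to within a small multiple of $\sigma_0$, however small $\sigma_0$ is. On a fixed fraction of the data we can therefore apply a nonlinear function to the residuals. On the rest we use Algorithm 1.

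The scheme is stated as Algorithm 2. It involves a finite-valued quantizer $Q$, a smooth compactly supported function $\tilde\psi$, and constants $\epsilon,\alpha>0$. These are chosen in Appendix \ref{app_alg2}, independently of $\sigma_0$. We write $\Delta=\epsilon\sigma_0$, $U_t=Q(\varphi_t)$, $D=\E[U_t\varphi_t^\top]$ and
\begin{align*}
m_0(\theta)&=\E\,\tilde\psi(w_t-\Delta\theta^\top\zeta/\sigma),\\
m_1(\theta)&=\E\,\tilde\psi'(w_t-\Delta\theta^\top\zeta/\sigma),
\end{align*}
where $\zeta$ is uniform on $[-\frac12,\frac12]^N$ and independent of $w_t$.

\begin{table*}[t]
\fbox{\parbox{0.98\textwidth}{
\textbf{Algorithm 2}
\begin{itemize}
\item Divide the data into three consecutive parts separated by gaps of $N$ samples: a pilot with $\lceil T^{0.9}\rceil$ samples, a fine part with $T_2=\lfloor\alpha T\rfloor$ complete pairs $(\varphi_t,y_t)$, and the rest.
\item In the even slots, run Algorithm 1 on the third part to obtain $\hat b^{(1)}$. Omit this step if $V=\infty$.
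\item At the input quantizer, in the odd slots:
\begin{enumerate}
\item Send the pilot inputs, clipped and rounded as in Algorithm 1.
\item For the fine part, send every $Q(u_t)$ and a hash of the integers $k_t=\operatorname{round}(u_t/\Delta+d_t)$, where the $d_t$ are i.i.d.\ uniform on $[0,1]$ and drawn from the seed. Send the first $N$ of these integers directly, using $O(\log T)$ bits.
\end{enumerate}
\item At the output quantizer:
\begin{enumerate}
\item Compute a pilot estimate $\tilde b\in\mathcal{B}$ and recover the $k_t$, as described in Appendix \ref{app_alg2}. Form regressors $\tilde\varphi_t$ from $\tilde u_t=\Delta(k_t-d_t)$.
\item Send $\hat b^{(2)}=\tilde b+\sigma\,(m_1(\tilde b)D)^{-1}\,T_2^{-1}\sum_tU_t\big[\tilde\psi\big((y_t-\tilde b^\top\tilde\varphi_t)/\sigma\big)-m_0(\tilde b)\big]$, with the sum taken over the fine part.
\end{enumerate}
\item At the estimator: project a fixed convex combination of $\hat b^{(1)}$ and $\hat b^{(2)}$ onto $\mathcal{B}$.
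\end{itemize}}}
\end{table*}

\begin{theorem}
\label{thm_alg2}
Under Assumptions 1--3, 5 and 6, there are $\gamma_0<V$ and $\sigma_1\in(0,1]$ such that, for every $\sigma_0\le\sigma_1$, Algorithm 2 has $\rho(\sigma)\le\gamma_0$ for all $\sigma\in[\sigma_0/2,\sigma_0]$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_alg2}.
\end{proof}

\begin{remark}
For integer $R$, an input quantizer without feedback can run Algorithm 2 for $R$ different octaves at once. Under the assumptions of Theorem \ref{thm_alg2}, and for $\gamma_0\le\gamma<V$, the linear dependence on $R$ in Theorem \ref{thm_risk} is therefore of the right order.
\end{remark}

\subsection{Number of Feedback Bits}
Say that a scheme uses $F$ feedback bits if everything the input quantizer receives during the experiment, including its timing, is one of at most $2^F$ sequences fixed in advance.

\begin{corollary}
\label{cor_fb}
Under Assumptions 1--3, 5 and 6, fix $\gamma\in[\gamma_0,V)$. Let $F(L)$ be the least number of feedback bits with which a one-bit scheme can have $\rho(\sigma)\le\gamma$ for all $\sigma\in[2^{-L}\sigma_1,\sigma_1]$. Then $F(L)=\log_2L+O(1)$ as $L\to\infty$.
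\end{corollary}
\begin{proof}
Sending the index of the octave and running Algorithm 2 gives $F(L)\le\lceil\log_2L\rceil$.

Conversely, let $M$ list the bits which the input quantizer would send under each of the $2^F$ feedback sequences. This message satisfies Assumption 4 with $R=2^F$. By causality, the actual transmissions can be reconstructed slot by slot from $M$, $y$, $\sigma$ and the seed. Theorem \ref{thm_risk} now gives $L\ln2\le C'(1+2^F)$.
\end{proof}

\section{Conclusion}
\begin{table}[t]
\caption{Summary of low-noise errors (see the theorems for assumptions)}
\centering
\begin{tabular}{|l|l|}\hline
Information about the input & Normalized error\\ \hline\hline
Unquantized & Cram\'er--Rao bound $1/I_f$\\ \hline
Any finite rate, no feedback & $\limsup_{\sigma\to0}\rho\ge V$\\ \hline
One bit, no feedback & $\limsup_{\sigma\to0}\rho\le V$\\ \hline
One bit, octave of $\sigma$ fed back & $\rho\le\gamma_0<V$ (non-Gaussian)\\ \hline
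\end{tabular}
\label{tab}
\end{table}

We have determined the best low-noise accuracy of FIR identification for the one-directional flow of information used in \cite{LWN}. For continuous inputs and noise of finite Fisher information it is that of least squares, and feedback of the noise level is what allows non-Gaussian noise to be exploited at all small noise levels. Table \ref{tab} collects the results. We have not determined the best error at a fixed noise level, or explicit values for the constants $C$ and $C'$. Our schemes use a known horizon and exhaustive list searches, so practical recursive versions remain to be found.

\appendix

\subsection{Proof of Lemma \ref{lem_main}}
\label{app_main}
We first isolate a three-point component of the noise. We then bound the conditional expectation by an entropy increment, and finally sum the increments over all scales. Conditioning on the past of one sequence and the future of another is a standard device in multiterminal converses, see e.g.\ \cite{Kaspi}. That a measure of nearly full entropy looks uniform at most scales is familiar from \cite{Hochman}. Entropies $h(\cdot)$ are in nats, and $x_t=b^\top\varphi_t$.

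\emph{Step 1: A three-point component.}
Let $\beta_3$ be the average of the three translates in (\ref{second}). Choose $\alpha\in(0,\frac12]$ with $\alpha\beta_3\le f/2$, and put $f_0=(f-\alpha\beta_3)/(1-\alpha)$. The density $f_0$ has finite Fisher information because $f_0\ge f/2$. So does $\beta$, because $(\beta')^2\le2\|\beta''\|_\infty\beta$. Let $I^*$ be the larger of the two informations.

Generate $w_t=n_t+a\xi_t$, independently over $t$, as follows. Draw $S_t\sim\text{Bernoulli}(\alpha)$. If $S_t=1$, draw $n_t\sim\beta$ and, independently, $\xi_t$ uniform on $\{-1,0,1\}$. If $S_t=0$, draw $n_t\sim f_0$ and set $\xi_t=0$. With
$$\kappa_t=S_t(3\xi_t^2-2)$$
we have $\E[\kappa_t\mid u,w]=\frac\alpha3e(w_t)$. Put $W=(M,S_1,\dots,S_T)$. By Jensen's inequality, the quantity in the lemma is at most $9T\Phi/\alpha^2$, where
$$\Phi=\frac1T\,\E\bigg[\Big(\E\Big[\sum_tv_t\kappa_t\,\Big|\,y,W\Big]\Big)^2\bigg].$$

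\emph{Step 2: Exact cancellation.}
Let $d=\sigma a$ and $x_t'=x_t+\sigma n_t$, so that $y_t=x_t'+d\xi_t$. Given $(W,x')$, the $\xi_t$ are independent, and uniform when $S_t=1$. Let $Z_t=(W,x'_{<t},y_{>t})$. Because of the term $\sigma n_t$, the variable $x'_t$ has a conditional density $p_t$ given $Z_t$. Put $m_t(\cdot)=\min\{p_t(\cdot),p_t(\cdot+d)\}$ and
\begin{align*}
q_t=\frac{S_t}{p_t(x'_t)}\Big[&m_t(x'_t)\ind(\xi_t=1)+m_t(x'_t-d)\ind(\xi_t=-1)\\
&-\big(m_t(x'_t)+m_t(x'_t-d)\big)\ind(\xi_t=0)\Big].
\end{align*}
Then $|q_t|\le2$, and we claim that
\begin{align}
\E[q_t\mid W,x',y_{>t}]&=0,\label{deg1}\\
\E[q_t\mid W,x'_{<t},y]&=0.\label{deg2}
\end{align}
Only $S_t=1$ needs checking. Equation (\ref{deg1}) holds because $\xi_t$ is uniform under this conditioning. For (\ref{deg2}), the joint density of $(\xi_t,y_t)$ at $(i,r)$ given $Z_t$ is $p_t(r-id)/3$. Multiplying by $q_t$ and summing over $i=1,-1,0$ gives
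$$\tfrac13\big[m_t(r-d)+m_t(r)-m_t(r)-m_t(r-d)\big]=0 .$$
Thus $\E[q_t\mid y_t,Z_t]=0$. Conditioning also on $y_{<t}$ amounts to conditioning on $\xi_{<t}$, which is independent of $(x',\xi_{\ge t})$ given $W$. This proves (\ref{deg2}).

Let $i<t$. Both $\kappa_i$ and $q_i$ are functions of $(W,x'_{<t},y)$, so (\ref{deg2}) gives $\E[\kappa_iq_t\mid W]=\E[q_iq_t\mid W]=0$. The variable $\kappa_t$ is a function of $(W,x',y_{>i})$, so (\ref{deg1}) gives $\E[q_i\kappa_t\mid W]=0$. Also $\E[\kappa_i\kappa_t\mid W]=0$. Hence the variables $v_t(\kappa_t-q_t)$ are pairwise orthogonal. Since $\E[v_tq_t\mid y,W]=0$ by (\ref{deg2}), we obtain
\begin{equation}
\label{phi1}
\Phi\le\frac1T\sum_t\E(\kappa_t-q_t)^2 .
\end{equation}

Fix $Z_t$ with $S_t=1$. Put $g_+=1-m_t(x'_t)/p_t(x'_t)$ and $g_-=1-m_t(x'_t-d)/p_t(x'_t)$, both of which lie in $[0,1]$. Then $\kappa_t-q_t$ takes the values $g_+$, $g_-$ and $-(g_++g_-)$ for $\xi_t=1,-1,0$. Therefore
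\begin{align*}
\E[(\kappa_t-q_t)^2\mid Z_t]&\le\E[g_++g_-\mid Z_t]\\
&=\|p_t-p_t(\cdot+d)\|_1 .
\end{align*}
The mutual information between $\xi_t$ and $y_t$, at this value of $Z_t$, is the average divergence of three translates of $p_t$ from their mean. By Pinsker's inequality and the triangle inequality, it is at least $\frac1{12}\|p_t-p_t(\cdot+d)\|_1^2$. Moreover,
\begin{align*}
I(\xi_t;y_t\mid Z_t)&=h(y_t\mid Z_t)-h(x'_t\mid Z_t)\\
&=h(x'_{<t},y_{\ge t}\mid W)-h(x'_{\le t},y_{>t}\mid W),
\end{align*}
which telescopes in $t$. These entropies are finite: they are bounded above by the moment assumptions, and below by $h(x\mid M)$, see (\ref{range}). By (\ref{phi1}) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{phi2}
\Phi^2\le\frac{12}{T}\big[h(y\mid W)-h(x'\mid W)\big].
\end{equation}

\emph{Step 3: Summation over scales.}
Let $z$ be an independent standard Gaussian vector, and put $H(\tau)=T^{-1}h(x+\tau z\mid M)$. This is a nondecreasing function of $\tau$, and it does not involve $\sigma$ because $M$ does not. Let $0<\delta<1<K$.

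Adding independent noise cannot decrease entropy, so
\begin{align*}
h(y\mid W)&\le h(x+\sigma w+K\sigma z\mid M)\\
&=TH(K\sigma)+I(w;x+\sigma w+K\sigma z\mid M)\\
&\le TH(K\sigma)+T\,I(w_1;w_1+Kz_1).
\end{align*}
The last mutual information equals $h(z_1+w_1/K)-h(z_1)$, and tends to $0$ as $K\to\infty$. To see this, let $g$ be the mixture of the standard Gaussian and Cauchy densities with weights $1-c$ and $c$. Then $|\ln g(r)|\le C_c+2\ln(1+|r|)$, and by dominated convergence
\begin{align*}
h(z_1+w_1/K)&\le-\E\ln g(z_1+w_1/K)\\
&\to-\E\ln g(z_1)\le h(z_1)-\ln(1-c),
\end{align*}
where $c>0$ is arbitrary.

In the other direction,
\begin{align*}
h(x'\mid W)&=h(x'+\delta\sigma z\mid W)-I(z;x'+\delta\sigma z\mid W)\\
&\ge TH(\delta\sigma)-\sum_tI(z_t;n_t+\delta z_t\mid S_t)\\
&\ge TH(\delta\sigma)-T\delta^2I^*/2 .
\end{align*}
The last line uses the Gaussian logarithmic Sobolev inequality \cite{Gross}, which states that $D(P\|\mathcal N)\le\frac12\E_P[((\ln\frac{dP}{d\mathcal N})')^2]$ for the standard Gaussian law $\mathcal N$. We apply it to the posterior law of $z_t$ and average.

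Given $\epsilon'>0$, we can thus fix $K$ and $\delta$ so that (\ref{phi2}) yields
\begin{equation}
\label{phi3}
\Phi^2\le12\big[H(K\sigma)-H(\delta\sigma)+\epsilon'\big]
\end{equation}
for all $\sigma$. Now $H(K)\le\frac12\ln\big(2\pi e(\|b\|^2\Var[u_1]+K^2)\big)$. Also $x_t$ is $b_*$ times a fresh input plus a function of earlier inputs, and these earlier inputs determine $x_{<t}$. Hence
\begin{equation}
\label{range}
H(0+)\ge\frac{h(x\mid M)}{T}\ge h(u_1)+\ln|b_*|-R\ln2 .
\end{equation}
A change of variables and monotonicity give
\begin{align*}
&\int_0^1\big[H(K\sigma)-H(\delta\sigma)\big]\frac{d\sigma}\sigma\\
&\qquad\le\big[H(K)-H(0+)\big]\ln\frac K\delta\le C_1\Lambda(b,R).
\end{align*}
By (\ref{phi3}) and Markov's inequality, $\Phi^2\le24\epsilon'$ outside a set of logarithmic measure $C_1\Lambda(b,R)/\epsilon'$. Choosing $\epsilon'$ with $9\sqrt{24\epsilon'}\le\alpha^2\epsilon$ proves the lemma.

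\subsection{Proof of Theorem \ref{thm_info}}
\label{app_info}
The matrix $J_T$ is the average of its values given the seed, and the integrand is convex in $J_T$. We may therefore fix the seed.

Integration by parts gives $\E\psi(w_t)=0$ and, if $V<\infty$, $\E[w_t\psi(w_t)]=1$. So $\psi=\psi_0+\chi$, where $\psi_0(w)=w/V$ and $\chi$ is orthogonal to the affine functions in $L^2(f)$. In all cases $\E\psi_0^2=1/V$ and $\E\chi^2\le I_f$.

Let $\epsilon\in(0,1)$. By Lemma \ref{lem_dense}, there is a finite combination of second differences with $\E(\chi-\sum_ic_ie_i)^2\le\epsilon^2$. Choose a finite-valued $Q$ with $\E(u_t-Q(u_t))^2\le\epsilon^2$, and append to $M$ the values of $Q$ at all inputs occurring in $\varphi_1,\dots,\varphi_T$. This can only increase $J_T$, and it raises $R$ by a constant.

Define the seminorm $\|X\|_*=\big(T^{-1}\E[(\E[X\mid y,M])^2]\big)^{1/2}$. If the $v_t$ are functions of the inputs and $\E k(w_t)=0$, the terms $v_tk(w_t)$ are orthogonal, so
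$$\Big\|\sum_tv_tk(w_t)\Big\|_*^2\le\max_t\E v_t^2\cdot\E k(w_1)^2 .$$
Therefore, for each $n\le N$,
\begin{align*}
\Big\|\sum_tu_{t-n}\chi(w_t)\Big\|_*&\le\epsilon\sqrt{I_f}+\epsilon\sqrt{\E Q(u_1)^2}\\
&\quad+\sum_i|c_i|\,\Big\|\sum_tQ(u_{t-n})e_i(w_t)\Big\|_* .
\end{align*}
Apply Lemma \ref{lem_main} to each pair $(n,i)$, with the bounded weights $Q(u_{t-n})$ rescaled. The last sum is then at most $\epsilon$ for all $n$, outside a set $\mathcal{E}$ of logarithmic measure $C\Lambda(b,R)$. For $\sigma\notin\mathcal{E}$ and any vector $g$ with $g^\top\Gamma g=1$,
$$\sigma\sqrt{g^\top J_Tg/T}=\Big\|\sum_tg^\top\varphi_t\,\psi(w_t)\Big\|_*\le V^{-1/2}+C_0\epsilon,$$
where $C_0$ depends only on $N$, $f$ and the input distribution. For small enough $\epsilon$ this gives $\lambda_T\le1/V+\eta$ off $\mathcal{E}$. On $\mathcal{E}$ we use $\lambda_T\le I_f$.

\subsection{Proof of Theorem \ref{thm_risk}}
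\label{app_risk}
We use the van Trees argument \cite{GillLevit}. Projection onto $\mathcal{B}$ does not increase the error, so assume $\hat b_T\in\mathcal{B}$. Draw $b$ from a smooth density $\pi$ supported in $\mathcal{B}$, with finite Fisher information matrix $J_\pi$. Integrating by parts in $b$, for fixed $(u,y)$ and seed, gives
$$\E\big[(\hat b_T-b)(\nabla\ln\pi(b)+s)^\top\big]=I .$$
Here $s$ may be replaced by its conditional expectation given $b$, $y$, $M$ and the seed. Since $\E[s\mid b]=0$, the matrix Cauchy--Schwarz inequality gives
$$\E\big[(\hat b_T-b)(\hat b_T-b)^\top\big]\succeq\big(J_\pi+T\bar\lambda_T(\sigma)\Gamma/\sigma^2\big)^{-1},$$
where $\bar\lambda_T(\sigma)=\int\lambda_T(b,\sigma)\pi(b)\,db$. It follows that $\rho(\sigma)\ge1/\lambda_\infty(\sigma)$, with $\lambda_\infty=\liminf_T\bar\lambda_T$.

Define $\eta>0$ by $1/\gamma=1/V+2\eta$. As $\ln|b_1|$ is $\pi$-integrable, Theorem \ref{thm_info}, Jensen's inequality and Fatou's lemma give
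$$\int_0^1\Big(\lambda_\infty(\sigma)-\frac1V-\eta\Big)_+\frac{d\sigma}\sigma\le C_2(1+R).$$
The integrand is at least $\eta$ wherever $\rho(\sigma)\le\gamma$, which proves the first claim. The second follows because every interval $(0,\sigma_1]$ has infinite logarithmic measure.

\subsection{Proof of Theorem \ref{thm_alg1}}
\label{app_alg1}
Call an event \emph{negligible} if its probability is $O(T^{-2})$, uniformly in $b\in\mathcal{B}$ for fixed $\sigma$. Since $\mathcal{B}$ is bounded, such events do not affect $\rho(\sigma)$. By Markov's inequality, clipping is negligible.

For large $T$, each list at resolution $j\le J$ has at most $J2^{r_j\ell/2}\le2^{r_j\ell}$ words, and is independent of the hash. The probability that some wrong word matches, in any block and at any resolution, is thus at most $TJ2^{-r_J\ell}$. This is negligible.

Fix $j_0$. We show that, for small $\sigma$, the event that $\hat\jmath$ is undefined or less than $j_0$ is negligible. Choose $c>0$ so that $u_t$ is within $c$ of a cell boundary of $Q_{j_0}$ with probability less than $\delta_{j_0}/4$. For $b\in\mathcal{B}$, the frequency response $B$ has finitely many zeros, so $|B|^2/(|B|^2+\tau)\to1$ in $L^2$ as $\tau\downarrow0$. Approximate $\bar B/(|B|^2+\tau)$ by a trigonometric polynomial, and use the constant term of the filter to correct the mean. This gives a $G_i$ such that, at $\sigma=0$,
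$$\E\big((G_iy)_t-u_t\big)^2<c^2\delta_{j_0}/4 .$$
The inequality persists for nearby $(b,\sigma)$. By compactness, finitely many filters cover $\mathcal{B}$ for all $\sigma\le\sigma(j_0)$.

For the appropriate filter, $Q_{j_0}((G_iy)_t)\ne Q_{j_0}(u_t)$ has probability less than $\delta_{j_0}/2$, apart from $O(1)$ positions at the ends of a block. These events are finitely dependent. Hoeffding's inequality, applied along residue classes, shows that the true word is in every list outside a negligible event. Hence $\hat\jmath\ge j_0$, and the decoded words are correct.

Next, $|Q_j(u)-u|\le2^{-j}(1+u^2)$. Fourth moment bounds for finitely dependent averages therefore give
$$\max_{j_0\le j\le J}\|A_j-\Gamma\|\le C2^{-j_0}$$
outside a negligible event, with $C$ independent of $j_0$. For large $j_0$, (\ref{split}) then gives, outside a negligible event,
\begin{align*}
\|\hat b_T-b\|\le{}&(1+C2^{-j_0})\frac{\sigma}{T_1}\max_{j_0\le j\le J}\Big\|\Gamma^{-1}\sum_tU^j_tw_t\Big\|\\
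&+O(T^{-2}),
\end{align*}
where $C$ has been enlarged. Finally, $\E\|\Gamma^{-1}\sum_t\varphi_tw_t\|^2=T_1V\tr\Gamma^{-1}$, and
$$\sum_{j\ge j_0}\E\Big\|\sum_t(U_t^j-\varphi_t)w_t\Big\|^2\le CT_1V4^{-j_0}.$$
So $\rho(\sigma)\le V(1+O(2^{-j_0}))$ for $\sigma\le\sigma(j_0)$, and $j_0$ is arbitrary.

\subsection{Proof of Theorem \ref{thm_alg2}}
\label{app_alg2}
Since $f$ is not Gaussian, we can fix $I'$ with $1/V<I'<I_f$. Smooth compactly supported functions are dense in $L^2(f)$, and satisfy $\E\tilde\psi'(w_t)=\E[\tilde\psi(w_t)\psi(w_t)]$. We can thus choose $\tilde\psi$ with $\E\tilde\psi'(w_t)=1$ and $\Var[\tilde\psi(w_t)]<1/I'$. Then choose $Q$ fine enough that
\begin{equation}
\label{choice}
\Var[\tilde\psi(w_t)]\,\tr\big(D^{-1}\E[U_tU_t^\top]D^{-\top}\big)<\frac{\tr\Gamma^{-1}}{I'} .
\end{equation}
Negligible events are as in Appendix \ref{app_alg1}.

\emph{Pilot estimate.} Let $\omega\ge0$ be Lipschitz with compact support and $\E\omega(\varphi_t)>0$. Let $\tilde b$ minimize, over $\theta$ in a $T^{-1}$-net of $\mathcal{B}$ with $O(T^N)$ points, the norm of the pilot average of
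$$\omega(\varphi_t)\varphi_t\Big[\tanh\frac{y_t-\theta^\top\varphi_t}{\sigma}-\E\tanh w_t\Big].$$
Rounding the inputs changes this by $O(T^{-2})$. Its mean $g(\theta)$ is Lipschitz and vanishes at $b$. It also satisfies $(b-\theta)^\top g(\theta)\ge c\|b-\theta\|^2$ on $\mathcal{B}$ for some $c>0$, because $r\mapsto\E\tanh(w_t+r)$ has a positive continuous derivative. By Hoeffding's inequality and a union bound, all the averages are within $T^{-0.4}$ of their means outside a negligible event. We may therefore assume $\|\tilde b-b\|\le T^{-1/3}$. We condition on the pilot, which is independent of the other two parts.

\emph{Recovery of the integers.} With subtractive dither, the variables $(\tilde u_t-u_t)/\Delta$ are i.i.d.\ uniform on $[-\frac12,\frac12]$ and independent of the data \cite{GrayStockham}. Given the earlier integers, predict $u_{t-1}$ by
$$\Big(y_t-\sum_{n\ge2}\tilde b_n\tilde u_{t-n}\Big)\Big/\tilde b_1 .$$
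Let $\tilde k_t$ be the difference between $k_{t-1}$ and the integer obtained by quantizing this prediction in the same way. Once $T^{-1/3}\le\sigma_0$, we have
$$|\tilde k_t|\le C_\epsilon(1+|w_t|+\|\varphi_t\|),$$
with $C_\epsilon$ independent of $\sigma_0$. The logarithm of the right side has an exponential moment. Hence $\sum_t\ln(1+|\tilde k_t|)\le C'_\epsilon T_2$ outside a negligible event, with $C'_\epsilon$ independent of $\sigma_0$.

The number of integer sequences $\tilde k$ with this property is at most
$$e^{2C'_\epsilon T_2}\Big(\sum_{k\in\mathbb{Z}}(1+|k|)^{-2}\Big)^{T_2},$$
and each determines one candidate for $(k_t)$ recursively. A hash with twice as many bits as the binary logarithm of this number singles out the true candidate, outside a negligible event.

The fine part thus costs $r$ bits per sample, including the $Q(u_t)$, with $r$ independent of $\sigma_0$. The pilot costs $o(T)$ bits. Once $\epsilon$ has been fixed below, take $\alpha=\min\{\frac14,\frac1{4r}\}$. All these bits then fit into the odd slots after the fine part has ended. From now on we analyse $\hat b^{(2)}$ as computed from the true integers.

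\emph{Error of $\hat b^{(2)}$.} The argument of $\tilde\psi$ in Algorithm 2 is
$$w_t-\Delta\tilde b^\top\zeta_t/\sigma+(b-\tilde b)^\top\varphi_t/\sigma,$$
where $\zeta_t=(\tilde\varphi_t-\varphi_t)/\Delta$, and $(w_t,\zeta_t)$ is independent of $\varphi_t$. By Taylor's formula, each summand has mean
$$m_1(\tilde b)D(b-\tilde b)/\sigma+O(T^{-2/3}).$$
So $\hat b^{(2)}$ has bias $O(T^{-2/3})$.

Since $\Delta/\sigma\le2\epsilon$, we have $m_1(\tilde b)=1+O(\epsilon)$. Each summand also differs from $U_t[\tilde\psi(w_t)-\E\tilde\psi(w_t)]$ by $O(\epsilon)+o(1)$ in $L^2$, and these differences are $N$-dependent. The constants in $O(\epsilon)$ do not depend on $\sigma_0$. By (\ref{choice}) we can therefore fix $\epsilon$ so that, for all large $T$,
$$\E\|\hat b^{(2)}-b\|^2\le\frac{\sigma^2\tr\Gamma^{-1}}{I'T_2}.$$

\emph{Combination.} If $V=\infty$, use $\hat b^{(2)}$ alone and set $\gamma_0=1/(\alpha I')$ and $\sigma_1=1$. Otherwise, choose $V'>V$ so close to $V$ that
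$$\gamma_0\triangleq\Big(\frac{1-\alpha}{V'}+\alpha I'\Big)^{-1}<V .$$
By Theorem \ref{thm_alg1}, there is a $\sigma_1\le1$ such that $\hat b^{(1)}$ has normalized error at most $V'/(1-\alpha)$ for $\sigma\le\sigma_1$. The two estimates are independent, and the product of their biases is $o(1/T)$. The weights $\gamma_0(1-\alpha)/V'$ and $\gamma_0\alpha I'$ therefore give $\rho(\sigma)\le\gamma_0$.

\end{document}
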